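# Sharp evaluation bounds for weakly nonlinear complementarity problems with a P-matrix and a bounded Lipschitz term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of the nonlinear term are needed to solve a weakly nonlinear complementarity problem to residual $\varepsilon$. The system matrix is a given P-matrix of order $n\ge2$, and the nonlinear term is bounded and $L$-Lipschitz in the Euclidean norm. Randomized algorithms are allowed, and only evaluations are counted. We find the exact worst-case order for every $L>0$ other than $n$ thresholds $s_1\le\dots\le s_n$, which are singular values of principal submatrices. The order is $\log(1/\varepsilon)$ below $s_1$, $\log^2(1/\varepsilon)$ between $s_1$ and $s_2$, and $\varepsilon^{1-k}$ when exactly $k\ge2$ thresholds lie below $L$. For symmetric matrices the thresholds are the eigenvalues, and a deterministic modulus-based algorithm attains the second order with a constant that depends only on $L$ and three eigenvalues. For general P-matrices our bound contains a factor $2^n$, and we show that between $s_1$ and $s_2$ the base 2 cannot be reduced.

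**MSC:** 90C33; 65H10; 68Q17

**Keywords:** weakly nonlinear complementarity problems; P-matrix; modulus-based; lower bound; evaluation complexity

## 1 Introduction

The weakly nonlinear complementarity problem (WNCP) asks for $z\in\mathbb R^n$ with

$$z\ge0,\qquad Az+\Psi(z)\ge0,\qquad z^T(Az+\Psi(z))=0,\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is given and $\Psi:\mathbb R^n\to\mathbb R^n$ has Lipschitz constant $L$.

For constant $\Psi$, Bai [1] introduced modulus-based matrix splitting methods, and Zheng and Yin [2] accelerated them with a second splitting. Luo, Wang and Liu [3] extended the accelerated method to (1) with a P-matrix and gave sufficient conditions for linear convergence. For symmetric $A$, trivial splittings and a suitable scalar parameter, their condition reads $L<\lambda_{\min}(A)$. Li and Yin [4] and Huang and Ma [5] gave further sufficient conditions for restricted classes of nonlinear problems. These results do not say what a different algorithm could achieve for larger $L$.

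Without a restriction on $L$, the natural comparison is Brouwer's problem, which requires order $\varepsilon^{1-n}$ evaluations in dimension $n\ge2$ [6–8]. Hollender, Lawrence and Segal-Halevi [9] showed that $O(\log^2(1/\varepsilon))$ evaluations suffice for planar maps with one monotonicity condition.

In this paper we determine what happens between these extremes. Let $N(A,L,\varepsilon)$ be the randomized worst-case number of evaluations needed to reach residual $\varepsilon$ when $\|\Psi\|\le1$. For every P-matrix of order $n\ge2$ and every $L>0$ different from the thresholds $s_j$ of Definition 2, we prove that, as $\varepsilon\to0$,

$$N(A,L,\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon)),&L<s_1,\\ \Theta(\log^2(1/\varepsilon)),&s_1<L<s_2,\\ \Theta(\varepsilon^{1-k}),&s_k<L<s_{k+1},\quad 2\le k\le n.\end{cases}\tag{2}$$

The constants depend on $A$ and $L$. For symmetric $A$, $s_j$ is the $j$th smallest eigenvalue. Thus no algorithm converges at a uniform linear rate above the threshold of [3], although a number of evaluations polynomial in $\log(1/\varepsilon)$ suffices until the *second* eigenvalue. We know of no earlier matching bounds of this kind for (1).

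Several ingredients come from earlier work. The algorithms combine the Lyapunov–Schmidt reduction, used numerically for semilinear equations by Cal Neto and Tomei [10] among others, with topological bisection as in [6, 7]. Here the reduction changes with the support of the solution, and we join the different reductions by random cuts. Our $\log^2$ lower bound hides one search inside another, as Etessami et al. [11] did for Tarski fixed points. The construction differs because our queries return exact real values and only a small Lipschitz perturbation is available. The polynomial and exponential lower bounds use a theorem of Chen and Teng [8].

Section 2 contains notation and lemmas. Section 3 gives the algorithms, and Section 4 proves the upper and lower bounds. Sections 5 and 6 discuss the results.

## 2 Preliminaries

Throughout, $n\ge2$, $L>0$, $0<\varepsilon\le1/2$, and $A$ is a P-matrix, that is, all its principal minors are positive. Norms are Euclidean or spectral unless marked. The operations $\min$, $|\cdot|$ and $(\cdot)_+$ act componentwise, $\mathbf 1$ is the all-ones vector, and $\deg$ is the Brouwer degree. For a nonempty index set $J$, $A_J$ is the principal submatrix and $\sigma_1(A_J)\le\sigma_2(A_J)\le\cdots$ are its singular values. Put

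$$R=\max_J\|A_J^{-1}\|,\qquad\Lambda=1+\|A\|+L,\qquad r_\Psi(z)=\min(z,Az+\Psi(z)).$$

Then $R\Lambda\ge1$, the residual $r_\Psi$ is $\Lambda$-Lipschitz, and its zeros are the solutions of (1).

**Definition 1** Let $\mathcal F_L$ be the set of $L$-Lipschitz maps $\Psi:\mathbb R^n\to\mathbb R^n$ with $\|\Psi(z)\|\le1$ for all $z$. A point $z$ is an *$\varepsilon$-solution* if $\|r_\Psi(z)\|\le\varepsilon$. The number $N(A,L,\varepsilon)$ is the least $T$ such that some randomized algorithm, knowing $A,L,\varepsilon$ and evaluating $\Psi$ at no more than $T$ adaptively chosen points, returns an $\varepsilon$-solution with probability at least $2/3$ for each $\Psi\in\mathcal F_L$.

The bound 1 is a normalization, since $z\mapsto\Psi(bz)/b$ is again $L$-Lipschitz for $b>0$. Some restriction on growth is needed: (1) has no solution for $A=I$ and $\Psi(z)=-z-\mathbf 1$.

**Definition 2** The *thresholds* of $A$ are

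$$s_j=\min\{\sigma_j(A_J):|J|\ge\max(j,2)\},\qquad1\le j\le n.$$

We also set $s_{n+1}=\infty$.

The sequence $s_j$ is nondecreasing. If $A$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$, Cauchy interlacing gives $s_j=\lambda_j$ and $R=1/\lambda_1$.

For constant $\Psi=q$, problem (1) has a unique solution $S(q)$. The map $S$ is continuous, and $\mathbb R^n$ is covered by finitely many polyhedral cones on each of which $S(q)$ equals $-A_J^{-1}q_J$ on some set $J$ and vanishes elsewhere [12]. Hence $S$ is $R$-Lipschitz. The next lemma is standard; compare [13].

**Lemma 3** *Let $\Psi\in\mathcal F_L$. Then $\|z-S(\Psi(z))\|\le2R\Lambda\|r_\Psi(z)\|$ for all $z$. Every solution of (1) has norm at most $R$, and $\deg(r_\Psi,(-2R,2R)^n,0)=1$.*

*Proof* For $r=r_\Psi(z)$ we have $z-r=S(\Psi(z)+Ar-r)$, which gives the inequality. A solution satisfies $z=S(\Psi(z))$, so its norm is at most $R$. Deform $\Psi$ linearly to zero, and then deform $A$ linearly to $I$, through P-matrices. No zero meets the boundary, and the final residual is the identity. □

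During a computation, call $\Phi\in\mathcal F_L$ *consistent* if it agrees with $\Psi$ at all points evaluated so far. The consistent maps form a convex set. If no consistent map has a solution on the boundary of a box, they therefore all have the same degree on that box. This degree is then known without further evaluations.

**Lemma 4** [8, Theorem 2.2] *Fix $d\ge2$. Consider the maps $f:\{0,\dots,M\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $x+f(x)$ stays in the grid and $\|f(x)-f(x')\|_\infty\le1$ whenever $\|x-x'\|_\infty\le1$. Each has a zero. For large $M$, every randomized algorithm that finds a zero makes $\Omega(M^{d-1})$ expected queries on some such map.*

An answer can be checked and a failed run repeated, so the same order is necessary for success probability $2/3$. We need a continuous version.

**Lemma 5** *Fix $d\ge2$. Let $a,\eta>0$, let $\pi$ be the projection onto $[a,2a]^d$, and let $\Sigma$ be a positive diagonal matrix. For large $M$ there is a family of $\eta$-Lipschitz maps $\phi:\mathbb R^d\to\mathbb R^d$ with $\|\phi\|\le\eta a/M$ for which finding, with probability $2/3$, a point satisfying*

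$$\|\Sigma(x-\pi(x))+\phi(x)\|\le\frac{\eta a}{d^2M}\tag{3}$$

*requires $\Omega(M^{d-1})$ evaluations. The constant and the required size of $M$ depend only on $d$.*

*Proof* Extend each $f$ of Lemma 4 multilinearly on the grid cells. The extension is $d$-Lipschitz and has norm at most 1. Set

$$\phi(x)=-\frac{\eta a}{dM}\,f\Big(\frac Ma(\pi(x)-a\mathbf 1)\Big).$$

By the boundary condition, the two vectors added in (3) never have opposite signs in a coordinate. So the left side is at least $\|\phi(x)\|$. No cell contains opposite values of $f$, and thus $\|f\|_1=1$ throughout any cell without a zero vertex. On such a cell $\|\phi\|\ge\eta a/(d^{3/2}M)$, and (3) fails. A point satisfying (3) therefore yields a zero of $f$ after $2^d$ more queries. Each evaluation of $\phi$ also costs at most $2^d$ queries. □

## 3 Algorithms

Fix $0\le k\le n$ with $L<s_{k+1}$, and put $\theta=L/s_{k+1}$ and $\beta=1/(1-\theta)$. Let $J$ be nonempty, with $|J|\ge2$ if $k=0$. Take a singular value decomposition $A_J=\sum_j\sigma_jp_jv_j^T$, and extend the singular vectors by zeros outside $J$. Define

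$$V=[v_1,\dots,v_{\min(k,|J|)}],\qquad W=\sum_{j>k}\sigma_j^{-1}v_jp_j^T,\qquad E(y,u)=y-Vu+W\Psi(y).$$

Then $L\|W\|\le\theta$. When $k=0$, the terms containing $V$ or $u$ are absent.

**Theorem 6** *The following statements hold.*

(i) *The step*
$$y^+=Vu-W\Psi(y)\tag{4}$$
*satisfies $\|E(y^+,u)\|\le\theta\|E(y,u)\|$.*

(ii) *If $\Psi(y)$ has been evaluated and $z$ is a solution with support $J$ for a consistent map $\Phi$, then*
$$\|z-y\|\le\beta\big(\|V^Tz-u\|+\|E(y,u)\|\big),\qquad\|E(y,V^Ty)\|\le2\|z-y\|.$$

*Proof* Part (i) follows from $E(y^+,u)=W(\Psi(y^+)-\Psi(y))$ and $y-y^+=E(y,u)$.

For (ii), the equation $A_Jz_J=-\Phi(z)_J$ gives $z=VV^Tz-W\Phi(z)$. Hence

$$E(y,u)=y-z+V(V^Tz-u)+W(\Phi(y)-\Phi(z)).$$

Both inequalities follow, since $L\|W\|\le\theta$ and $\|I-VV^T\|\le1$. □

For each support, the possible solutions thus lie on a Lipschitz graph of dimension at most $k$. The first algorithm explores these graphs only near a random hyperplane.

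**Algorithm 7** (for $k\ge1$)

Step 1. Set $U=(-2R,2R)^n$.

Step 2. Let $c$ be the center of $U$, and let a longest side have direction $i$ and length $\ell$. If $n\ell\Lambda\le\varepsilon$, return $c$. Otherwise evaluate $\Psi(c)$, draw $t\ne0$ uniformly from the middle third of that side, and put $h_j=2^{-j}n\ell$.

Step 3. For each nonempty $J$ with $\|E(c,V^Tc)\|\le h_0$, visit the closed cube with center $V^Tc$ and side $\sqrt n\,\ell$. Give it depth 0 and *anchor* $c$. A visit to a cube of depth $j$ with anchor $y$ applies the first applicable rule:

- (a) If $|y_i-t|>2\beta h_j$, discard the cube.
- (b) If $2\beta\Lambda h_j\le\varepsilon$, return $y$ if it is an $\varepsilon$-solution, and otherwise discard the cube.
- (c) Halve all sides. For each subcube, with center $u$, iterate (4) from $y$ until $\|E(\cdot,u)\|\le h_{j+1}$. Visit the subcube with depth $j+1$ and the last iterate as anchor.

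Step 4. Cut $U$ along $z_i=t$, replace it by a part on which $r_\Psi$ has nonzero degree, and go to Step 2.

For symmetric $A$, one reduction serves all supports. Let $1\le k<n$ and $L<\lambda:=\lambda_{k+1}$. Let $V$ now consist of orthonormal eigenvectors of $A$ for $\lambda_1,\dots,\lambda_k$, and put

$$D=\operatorname{diag}(\lambda-\lambda_1,\dots,\lambda-\lambda_k),\qquad B=A+VDV^T,\qquad\omega=\sqrt{\lambda\lambda_n}.$$

For $u\in\mathbb R^k$, consider

$$(B+\omega I)x^+=(\omega I-B)|x|-\Psi(|x|+x)+VDu.\tag{5}$$

This is the iteration of [3], with trivial splittings, for the matrix $B$ and the term $\Psi-VDu$. The spectrum of $B$ lies in $[\lambda,\lambda_n]$, so (5) is a contraction with factor

$$\rho=\frac{\omega-\lambda+2L}{\omega+\lambda}<1.$$

At its fixed point, $z=|x|+x$ satisfies $Bz+\Psi(z)-VDu=\omega(|x|-x)$, and so solves that complementarity problem. Call this point $z_\Psi(u)$. Its Lipschitz constant in $u$ is at most $2\lambda/((\omega+\lambda)(1-\rho))=\beta$. Define

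$$F_\Psi(u)=u-V^Tz_\Psi(u).$$

For $z=z_\Psi(u)$ we have $Az+\Psi(z)=(Bz+\Psi(z)-VDu)+VDF_\Psi(u)$. Therefore

$$\|r_\Psi(z_\Psi(u))\|\le\lambda\|F_\Psi(u)\|.\tag{6}$$

**Algorithm 8** (for symmetric $A$)

Step 1. Set $U=(-2R,2R)^k$ and $h=\varepsilon/(2\beta\Lambda)$.

Step 2. If $U$ has diameter at most $h$, list only its center. Otherwise cut $U$ in half across a longest side, of length $\ell$. List $O((1+\ell/h)^{k-1})$ grid points of the cut so that consecutive points are at most $h$ apart and every point of the cut is within $h$ of a listed point.

Step 3. Set $x=0$. For each listed $u$ in turn, continue (5) from the current $x$ until $\|x^+-x\|\le(1-\rho)h/2$. Return $y=|x|+x$ if it is an $\varepsilon$-solution.

Step 4. Replace $U$ by a half on which $F_\Psi$ has nonzero degree, and go to Step 2.

## 4 Complexity theorems

We prove the upper bounds first.

**Theorem 9** *Let $0\le k\le n$, $L<s_{k+1}$ and $Y=8\beta\Lambda nR/\varepsilon$. With absolute implied constants,*

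$$N(A,L,\varepsilon)=\begin{cases}O(2^n\beta\log Y),&k=0,\\O(2^nn^2\beta^2\log^2Y),&k=1,\\O(2^{n+k}n^2\beta^2Y^{k-1}),&k\ge2.\end{cases}$$

*Proof* Let $k\ge1$. We claim that throughout Algorithm 7 no consistent map has a solution on $\partial U$, and the degree on $U$ is nonzero. This holds initially by Lemma 3.

Suppose that Step 3 ends without returning a point, but some consistent $\Phi$ has a solution $z\in\overline U$ with $z_i=t$. Its support $J$ is nonempty. Since $\|z-c\|\le\sqrt n\,\ell/2$, the initial cube for $J$ contains $V^Tz$, and it is visited by Theorem 6(ii).

Every point of a cube of depth $j$ is within $h_j$ of its center. If a visited cube of depth $j$ contains $V^Tz$, Theorem 6(ii) therefore gives $\|z-y\|\le2\beta h_j$ for its anchor. Rule (a) cannot discard this cube. Following subcubes that contain $V^Tz$, we reach rule (b), where $\|r_\Psi(y)\|=\|r_\Phi(y)\|\le\varepsilon$. The point $y$ would have been returned, a contradiction.

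The degrees in Step 4 are thus known, and one of them is nonzero by additivity. This proves the claim. In particular $U$ always contains a solution, so a point returned in Step 2 is an $\varepsilon$-solution.

We now count evaluations. For fixed $\Psi,U,J$, the anchor that any given cube would receive is independent of $t$. A cube of depth $j$ therefore survives rule (a) with probability at most

$$\frac{4\beta h_j}{\ell/3}=12\beta n2^{-j}.$$

There are at most $2^{jk}$ such cubes, each with at most $2^k$ subcubes. For a subcube, the initial value of $\|E\|$ is at most $2h_j=4h_{j+1}$. Since $\theta^\beta\le e^{-1}$, its anchor costs at most $\lceil2\beta\rceil\le3\beta$ evaluations. The expected cost of a round is consequently at most

$$1+36\cdot2^{n+k}n\beta^2\sum_{j\ge0:\ 2^j<2\beta\Lambda n\ell/\varepsilon}2^{j(k-1)}.$$

After $p$ rounds, $\ell\le4R(2/3)^{\lfloor p/n\rfloor}$, so there are $O(n\log Y)$ rounds. For $k=1$ each sum is $O(\log Y)$. For $k\ge2$ the sums over all rounds total $O(nY^{k-1})$.

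For $k=0$, first run (4) from $y=0$ for each $|J|\ge2$, until $\|E\|\le\varepsilon/(\beta\Lambda)$. Initially $\|E\|\le R$, so each set costs $O(\beta\log Y)$ evaluations. If none of the resulting points is an $\varepsilon$-solution, Theorem 6(ii) shows that all solutions of consistent maps lie on coordinate axes. The only candidate on $z_i=t$ is then $te_i$. Run Algorithm 7 with Step 3 replaced by a test of this point, at a cost of $O(n\log Y)$.

In all cases, stop after three times the bound on the expected cost and apply Markov's inequality. □

**Theorem 10** *Let $A$ be symmetric, $1\le k<n$, $L<\lambda_{k+1}$ and $\Psi\in\mathcal F_L$. Algorithm 8 returns an $\varepsilon$-solution after $O(\log^2(1/\varepsilon)+\varepsilon^{1-k})$ steps of (5). The constant depends only on $k,L,\lambda_1,\lambda_{k+1},\lambda_n$. For $k=1$, Step 4 is ordinary bisection on the sign of $u-V^Ty$.*

*Proof* Suppose that $u=\tau V^Tz$, where $z=z_\Psi(u)$ and $0\le\tau\le1$. Complementarity gives

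$$0=z^TAz+(1-\tau)z^TVDV^Tz+z^T\Psi(z)\ge\lambda_1\|z\|^2-\|z\|.$$

Hence $\|u\|\le R$, and $F_\Psi$ has degree 1 on the initial box.

The stopping test in Step 3 ensures $\|y-z_\Phi(u)\|\le h$ for every consistent $\Phi$. If $F_\Phi(u')=0$ and $\|u'-u\|\le h$, then $y$ is within $2\beta h$ of the solution $z_\Phi(u')$, so it is returned. If nothing is returned, no consistent $F_\Phi$ vanishes on the cut. Since $F_\Phi$ depends continuously on $\Phi$, the degrees in Step 4 are known. Once the diameter of $U$ is at most $h$, a point is returned.

There are $O(\log(1/\varepsilon))$ rounds. The first listed point of each costs $O(\log(1/\varepsilon))$ steps. Moving to the next point changes $x^+$ by at most $h$, so each later point costs $O(1)$ steps. Summing over the geometrically decreasing sides gives the bound.

Finally, let $k=1$. If $|F_\Psi(u)|\le h$, then (6) gives $\|r_\Psi(y)\|\le2\Lambda h\le\varepsilon$. Otherwise $F_\Psi(u)$ and $u-V^Ty$ have the same sign. □

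The next lemma places a small system of equations inside (1) without creating unrelated solutions.

**Lemma 11** *Let $1\le d\le|J|$ and $\Sigma=\operatorname{diag}(\sigma_1(A_J),\dots,\sigma_d(A_J))$. There is $\alpha>0$ such that, for $\varepsilon\le\alpha$ and every $L$-Lipschitz $g:\mathbb R^d\to\mathbb R^d$ with $\|g\|\le\alpha$, a point satisfying*

$$\|\Sigma x+g(x)\|\le\Lambda\varepsilon\tag{7}$$

*can be found with probability at least $2/3$ from $N(A,L,\varepsilon)$ evaluations of $g$.*

*Proof* Let $P$ and $V$ contain the first $d$ left and right singular vectors of $A_J$, extended by zeros. Choose nonnegative vectors $z^0$ and $w^0$, with supports exactly $J$ and its complement, so small that $q=w^0-Az^0$ has norm at most $1/2$. For $\alpha\le1/2$, the map

$$\Psi(z)=q+Pg(V^T(z-z^0))$$

belongs to $\mathcal F_L$. Let $z$ be an $\varepsilon$-solution and $w=Az+\Psi(z)$. Since $z^0=S(q)$, Lemma 3 gives

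$$\|z-z^0\|\le3R\Lambda\alpha,\qquad\|w-w^0\|\le(3R\Lambda\|A\|+1)\alpha.$$

For small $\alpha$, the residual therefore equals $w$ on $J$ and $z$ outside $J$. Let $\tilde z$ be $z$ with its entries in $J$ set to zero, and put $x=V^T(z-z^0)$. Then

$$\Sigma x+g(x)=P^Tw-P^TA\tilde z,$$

and the right side has norm at most $(1+\|A\|)\varepsilon$. □

**Theorem 12** *The following bounds hold as $\varepsilon\to0$, with constants depending on $A$ and $L$.*

(i) *For every $L>0$, $N(A,L,\varepsilon)=\Omega(\log(1/\varepsilon))$.*

(ii) *If $L>s_1$, then $N(A,L,\varepsilon)=\Omega(\log^2(1/\varepsilon))$.*

(iii) *If $2\le k\le n$ and $L>s_k$, then $N(A,L,\varepsilon)=\Omega(\varepsilon^{1-k})$.*

*Proof* We begin with (ii). Choose $|J|\ge2$ with $\sigma_1=\sigma_1(A_J)<L$, and use Lemma 11 with $d=2$. Fix $0<\eta\le1/8$ and $a>0$ such that

$$\sigma_1+5\eta+7\eta\sigma_2\le L,\qquad a(1+\sigma_1+\sigma_2)\le\alpha.$$

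*Construction.* For $m\ge2$, divide $[0,a]$ into $6^m$ equal *blocks*, and each block into $m^2$ equal *cells*. Let $\delta_0$ be the cell length, and put $\delta_j=(\eta/2)^j\delta_0$.

Choose a target block uniformly at random. Let $\zeta(u)$ equal $-1$ to its left, equal $1$ to its right, and interpolate linearly on it. Independently, choose at every cell endpoint $m$ independent uniform signs, one for each *layer* $j=0,\dots,m-1$. Let $\xi_j(u)$ interpolate the signs of layer $j$ linearly on each cell, with constant extension outside $[0,a]$.

With $\chi(t)=\min(1,(2-2|t|)_+)$, define for $0\le j\le m$

$$\gamma_j(u)=\eta\sum_{l<j}\delta_l\xi_l(u),\qquad\chi_j(u,v)=\chi\Big(\frac{v-\gamma_j(u)}{\delta_j}\Big).$$

Let $\pi$ be the projection onto $[0,a]$, and set

$$f_1=\eta\delta_m\zeta\chi_m,\qquad f_2=\eta\sum_{j<m}\delta_j\xi_j\chi_j,\qquad g(u,v)=\big(-\sigma_1\pi(u)+f_1,\ -\sigma_2f_2\big).$$

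The direction of the target is thus visible only very near the random curve $v=\gamma_m(u)$.

*Admissibility.* If $\chi_{j+1}>0$, then $|v-\gamma_j(u)|<\delta_{j+1}+\eta\delta_j<\delta_j/2$. Hence

$$\chi_{j+1}>0\quad\Longrightarrow\quad\chi_0=\dots=\chi_j=1.\tag{8}$$

So, almost everywhere, at most one $\chi_j$ has nonzero gradient. From $|\xi_j'|,|\zeta'|\le2/\delta_0$ and $\sum_j\delta_j\le2\delta_0$ we get $|\gamma_j'|\le4\eta$ and $\|\nabla\chi_j\|\le3/\delta_j$. Therefore, almost everywhere,

$$\|\nabla f_1\|\le5\eta,\qquad\|\nabla f_2\|\le7\eta,\qquad|\partial_vf_2|\le2\eta.$$

Also $|f_1|,|f_2|\le a$. Thus $g$ is $L$-Lipschitz and $\|g\|\le\alpha$.

*A solution identifies the target.* By (8), $f_2(u,\gamma_m(u))=\gamma_m(u)$, and so

$$|v-f_2(u,v)|\ge\tfrac34|v-\gamma_m(u)|.\tag{9}$$

Suppose that

$$\Lambda\varepsilon<\delta_m\min(\eta,\sigma_2/4).\tag{10}$$

At a point satisfying (7), the second coordinate and (9) give $\chi_m=1$. The first coordinate then gives

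$$|\sigma_1(u-\pi(u))+\eta\delta_m\zeta(u)|<\eta\delta_m.$$

This forces $u$ into the interior of the target block.

*Information in a query.* Assign a query $(u,v)$ to a cell containing $\pi(u)$, by a fixed rule. For $j=0,\dots,m-1$ in turn, stop if $\chi_j(u,v)=0$, and otherwise *read* the signs of layer $j$ at both endpoints of the cell. Each test uses only layers already read. If all $m$ layers are read, also *open* the block of this cell: disclose whether it is left of, equal to, or right of the target. By (8), this information determines $g(u,v)$.

Call a reading *fresh* if neither of its two signs has been read before. Given the past, the signs in a fresh reading are independent and uniform. Changing the sign at the endpoint nearer to $\pi(u)$ moves $\gamma_{j+1}(u)$ by at least $\eta\delta_j=2\delta_{j+1}$. At most one value of this sign can therefore give $\chi_{j+1}>0$. So a query continues after a fresh reading with conditional probability at most $1/2$. It follows that $T$ queries make at most $2T$ fresh readings in expectation.

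Assume $T\le m^2/16$. At the end of the computation, group the queried cells into maximal runs of adjacent cells. The first reading of a layer within a run is fresh, because queried cells outside the run share no endpoint with it. Every run in which a block was opened thus contains at least $m$ fresh readings. A run has at most $T$ cells, so its cells belong to at most two blocks. The expected number of opened blocks is therefore at most $4T/m\le m/4$. More than $m$ blocks are opened with probability at most $1/4$.

Now fix all signs and the random choices of the algorithm. The computation depends on the target only through one three-valued answer for each opened block. Hence at most $3^m$ targets are identified correctly with at most $m$ openings. The success probability is at most

$$\frac14+\frac{3^m}{6^m}\le\frac12.$$

Thus $N(A,L,\varepsilon)>m^2/16$ whenever $\varepsilon\le\alpha$ and (10) holds. Since $\log(1/\delta_m)=\Theta(m)$, we may take $m$ of order $\log(1/\varepsilon)$. This proves (ii).

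For (i), use Lemma 11 with $J=\{1\}$ and $g(v)=-\sigma_1f_2(0,v)$. Choose $\eta\le1/8$ and $a$ with $2\eta\sigma_1\le L$ and $a\sigma_1\le\alpha$. If $\Lambda\varepsilon<\sigma_1\delta_m/4$, then (9) gives $\chi_m=1$ at a successful output. One extra query there reads every layer, so success entails $m$ fresh readings in $T+1$ queries. Markov's inequality gives $2/3\le2(T+1)/m$, which proves (i).

For (iii), choose $J$ with $\sigma_k(A_J)<L$. Use Lemmas 5 and 11 with $d=k$, $\eta=L-\sigma_k(A_J)$ and $g=-\Sigma\pi+\phi$, where $\pi$ is as in Lemma 5. This map is $L$-Lipschitz, and $\|g\|\le2\sqrt k\,aL\le\alpha$ for a small fixed $a$. With $M=\lfloor\eta a/(k^2\Lambda\varepsilon)\rfloor$, inequality (7) implies (3). □

Finally, we show that the factor $2^n$ in Theorem 9 reflects a real difference between symmetric matrices and general P-matrices. The construction uses Murty's triangular matrix [14] to produce an iterated tent map, a device also familiar from neural networks [15].

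**Theorem 13** *Fix $d\ge2$. For all large $m$ there is a triangular P-matrix $A$ of order $n=d(m+1)$ with $s_1\le1/2$, $s_2\ge2$, $R=O(1)$ and $\|A\|=O(n^5)$ such that*

$$\Omega\big(2^{(1-1/d)n}\big)\le N(A,1,4^{-m})\le O(n^42^n).$$

*The constants depend only on $d$.*

*Proof* Write the variables as $x_i$ and $y_{ij}$, with $1\le i\le d$ and $1\le j\le m$. Define $G$ by

$$(Gz)_i=\tfrac12x_i+7\sum_{l<i}\Big(x_l-2\sum_{j=1}^my_{lj}\Big),\qquad(Gz)_{ij}=y_{ij}+2\sum_{l<j}y_{il}-x_i.$$

Let $A=\Delta G\Delta$, where the diagonal matrix $\Delta$ equals 1 on the $x$ variables and $m^2$ on the $y$ variables. In the order $x_1,y_{11},\dots,y_{1m},x_2,\dots$, this matrix is lower triangular with positive diagonal. So it is a P-matrix, and $\|A\|=O(m^5)$. The submatrix on $x_1,x_2$ has determinant $1/4$, which gives $s_1\le1/2$.

*Principal submatrices.* The $y$ part of any $G_J$ is block diagonal. Each block $C$ has some order $p\le m$, with ones on the diagonal and twos below it. Its inverse has ones on the diagonal and entries $2(-1)^{i-j}$ below it. Thus

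$$\|C^{-1}\|\le2m,\qquad1-2\cdot\mathbf 1^TC^{-1}\mathbf 1=(-1)^p.$$

The Schur complement on the $x$ variables of $J$ is therefore

$$H=\tfrac12I+7KZ,$$

where $K$ has ones strictly below the diagonal and zeros elsewhere, and $Z$ is diagonal with entries $\pm1$. The order of $H$ is at most $d$, so $\|H^{-1}\|=O(1)$.

If the last entry of $x$ is zero, its other entries are successive differences of $Kx$, and so $\|Kx\|\ge\|x\|/2$. Hence $\|Hx\|\ge3\|x\|$ on a hyperplane. At most one singular value of $H^{-1}$ can then exceed $1/3$.

The blocks of $G_J$ that couple $x$ and $y$ have norm $O(\sqrt m)$. By block inversion, the off-diagonal blocks of $G_J^{-1}$ have norm $O(m^{3/2})$, and its $y$ block has norm $O(m^3)$. After scaling by $\Delta^{-1}$, we obtain

$$\|A_J^{-1}-\operatorname{diag}(H^{-1},0)\|=O(m^{-1/2})$$

uniformly in $J$, with $H$ absent if $J$ contains no $x$ variable. Thus $R=O(1)$, and $s_2\ge2$ for large $m$. Theorem 9 with $k=1$ gives the upper bound.

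*The hard instances.* Take $\pi$ and $\phi$ from Lemma 5 with

$$a=m^{-3},\qquad\eta=\tfrac12,\qquad\Sigma=\tfrac12I,\qquad M=\lfloor2^m/(44d^4)\rfloor.$$

Put $c_j=3a2^{-j}$ and

$$\Psi_i(z)=-\tfrac12\pi(x)_i+\phi_i(x),\qquad\Psi_{ij}(z)=m^2c_j.$$

For large $m$, $\Psi\in\mathcal F_1$. Let $z=(x,y)$ be a $4^{-m}$-solution, let $(\bar x,\bar y)=S(\Psi(z))$, and define

$$t_{ij}=\bar x_i-2m^2\sum_{l\le j}\bar y_{il},\qquad0\le j\le m.$$

Complementarity gives $m^2\bar y_{ij}=(t_{i,j-1}-c_j)_+$, and hence

$$t_{ij}=c_j-|t_{i,j-1}-c_j|.$$

Consequently, $\bar x_i\in[0,3a]$ implies $t_{im}\in[0,c_m]$. The remaining complementarity conditions give

$$\bar x_i=\Big(\pi(x)_i-2\phi_i(x)-14\sum_{l<i}t_{lm}\Big)_+.$$

For large $m$ we have $2\|\phi\|+14dc_m\le a$. Induction on $i$ shows that the expression in parentheses lies in $[0,3a]$. Therefore

$$\|\tfrac12(\bar x-\pi(x))+\phi(x)\|\le21d^2a2^{-m}.$$

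By Lemma 3, $\|x-\bar x\|=O(m^54^{-m})$, which is at most $a2^{-m}$ for large $m$. So the left side of (3) at $x$ is at most $22d^2a2^{-m}$, and (3) holds. Each evaluation of $\Psi$ requires one evaluation of $\phi$. Lemma 5 now gives the lower bound $\Omega(M^{d-1})=\Omega(2^{(1-1/d)n})$. □

## 5 Results and discussion

Theorems 9 and 12 together prove (2). If $L>s_1$, no method with a bounded number of evaluations per step can guarantee $\|r_\Psi(z^p)\|\le C\varrho^p$ with constants $C$ and $\varrho<1$ common to all $\Psi\in\mathcal F_L$. This covers every choice of splittings and parameters in [3], as well as relaxed, multistep and nonstationary variants.

For symmetric $A$ and $\lambda_1<L<\lambda_2$, a rank-one correction and one scalar bisection turn the modulus iteration into an algorithm of optimal order. For the five-point Dirichlet Laplacian on a fine square grid, this extends the range of $L$ by a factor close to $5/2$. There $\lambda_2=\lambda_3$, so just above $\lambda_2$ the cost jumps from order $\log^2(1/\varepsilon)$ to order $\varepsilon^{-2}$.

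The results have the following limits. The exact order at the values $L=s_j$ is not determined. For nonsymmetric matrices our upper bounds use randomization. We give no bound on the arithmetic needed to compute degrees, although Algorithm 8 with $k=1$ needs only a sign test. Finally, the hard maps behind Theorem 12(ii), (iii) and Theorem 13 couple the coordinates, so diagonal or monotone nonlinear terms may allow faster methods.

## 6 Conclusions

For every P-matrix of order $n\ge2$ and all but at most $n$ values of $L$, we have found the exact order of the randomized evaluation complexity of (1) with a bounded $L$-Lipschitz term. Uniform linear convergence ends at the first threshold, and a cost polynomial in the number of digits ends at the second. Each further threshold adds one power of $1/\varepsilon$.
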